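# A Counting Proof of Lien's Bounds for 0-1 Knapsack Problems with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that one set of items, each of weight at most $k$, is offered to two knapsacks with capacities $c_1\ge c_2$. Lien proved that the two maximum-profits differ by at most the maximum-profit at capacity $c_1-c_2+k$, and by at most the fraction $(c_1-c_2+k)/c_1$ of the larger one. Both bounds are obtained here from one construction: an optimal allocation is written out repeatedly and cut into loads for the smaller knapsack. The proof uses no profit-densities, sorting, linear relaxation or auxiliary lemma. For integer data, which is Lien's setting, it gives both bounds with $k-1$ in place of $k$, and in this form they can hold with equality. The corresponding bounds for preallocated items follow at once.

**INDEX TERMS:** Knapsack problem, bounded weights, capacity reduction, Next Fit, counting argument.

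## 1. INTRODUCTION

An instance of the *0-1 knapsack problem* consists of a finite set $I$ of items and an integer *capacity* $c\ge 0$. Item $i$ has a positive integer *profit* $p_i$ and a positive integer *weight* $w_i$. The task is to

$$\text{maximize}\ \sum_{i\in A}p_i\qquad\text{subject to}\ \sum_{i\in A}w_i\le c,\quad A\subseteq I. \tag{1}$$

The optimal value is called the *maximum-profit*. The main result of Lien [4, Theorem 1] limits how much of it is lost when the capacity is reduced and no weight exceeds $k$. That theorem has three parts: (a) an additive bound, (b) a relative bound, and (c) an approximate form of (b) for large capacities.

The substance lies in (b). The earlier arguments known to me all rest on the *profit-density* $p_i/w_i$, and they take two forms.

1. Lien sorts an optimal allocation by density and keeps a prefix. A separate lemma [4, Lemma 1.4] compares the prefix with the remainder, and a chain of inequalities between ratios gives the bound.

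2. One can instead pass to the linear relaxation, which is solved in order of density (Dantzig [2]), use a scaling inequality for its value, and return to an integral solution. Vaze [5, Lemmas 1-3] writes out this standard argument for a particular choice of capacities.

This article replaces densities by a count. We pack many small knapsacks in an order that ignores profit, and observe that together they hold many complete copies of the optimal allocation.

The packing rule is Next Fit, analyzed by Johnson [3]. Baghel, Ravsky and Segal-Halevi [1, Section 5.3] run it on a repeated list of items, and they note that no bin receives an item twice unless all the items fit in one bin. Their purpose is to approximate the least number of bins. The construction and this observation are used below, as is Lien's idea of splitting an optimal allocation in two for part (a). The contribution here is the derivation of (b) from this construction, which I have not seen elsewhere.

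Section 2 proves the theorem and compares the proof with the earlier ones. Section 3 treats preallocated items, and Section 4 concludes. The item set $I$ is fixed throughout, and the notation is as follows.

$P(A)$  the sum of the profits of the items in $A$;

$W(A)$  the sum of the weights of the items in $A$;

$P^*_c$  the maximum-profit at capacity $c$, so that $P(A)\le P^*_c$ whenever $A\subseteq I$ and $W(A)\le c$.

## 2. TO COMPARE TWO CAPACITIES BY REPEATING ONE ALLOCATION

### The Bounds

Since $P^*_c$ is nondecreasing in $c$, parts (a) and (b) below imply Lien's (a) and (b), which have $k$ in place of $k-1$. Part (c) is Lien's approximate statement, $P^*_{c_2}/P^*_{c_1}\gtrsim c_2/c_1$ for $c_1,c_2\gg k$, with the error made explicit.

**Theorem 1:**
Let $k$ be a positive integer with $w_i\le k$ for all $i\in I$. Let $c_1\ge c_2\ge 0$ be integers with $c_1>0$, and put $\Delta c=c_1-c_2$. Then

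(a) $P^*_{c_2}+P^*_{\Delta c+k-1}\ \ge\ P^*_{c_1}$,

(b) $P^*_{c_2}\ \ge\ \left(1-\dfrac{\Delta c+k-1}{c_1}\right)P^*_{c_1}$, and

(c) $P^*_{c_2}\ \ge\ (1-\epsilon)\,\dfrac{c_2}{c_1}\,P^*_{c_1}$, if $k\le\epsilon c_2$.

**Proof:** Put $d=c_2-k+1$, so that (b) reads $c_1P^*_{c_2}\ge dP^*_{c_1}$. Let $A$ be optimal for capacity $c_1$. If $W(A)\le c_2$, then $P^*_{c_2}=P^*_{c_1}$ and all three parts hold. Assume therefore that $W(A)>c_2$.

List the items of $A$ in any order, and repeat this list without end. From the resulting sequence, load $c_1$ knapsacks of capacity $c_2$ one after another, closing each as soon as the next entry does not fit.

*Each load has weight at least $d$,* since one more entry, of weight at most $k$, would bring it to $c_2+1$ or more.

*Each load has profit at most $P^*_{c_2}$,* since it repeats no item: a stretch of the sequence that repeats an item contains all of $A$, and $A$ does not fit.

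(a) The first load $B$ is a subset of $A$, and $W(A-B)\le c_1-d=\Delta c+k-1$. Hence
$$P^*_{c_1}=P(B)+P(A-B)\le P^*_{c_2}+P^*_{\Delta c+k-1}.$$

(b) We may assume $d>0$. The $c_1$ loads together weigh at least $c_1d$, while the first $d$ copies of $A$ weigh at most $dc_1$. Both are initial stretches of the sequence, so the loads contain those $d$ copies. Adding up profits gives $c_1P^*_{c_2}\ge dP^*_{c_1}$.

(c) This follows from (b), since $d\ge(1-\epsilon)c_2$.

□

```
copies of A:   [x   y   z] [x   y   z] [x   y   z] [x   y   z]
loads:         [x   y] [z   x] [y   z] [x   y] [z   x] [y   z]
```

**Figure 1** Three items of weight $k=2$, with $c_1=6$ and $c_2=5$. Six loads contain $d=4$ copies of $A$, so $6P^*_5\ge 4P^*_6$ whatever the profits are.

### Cases of Equality

Take $r$ items, each of weight $k$ and profit 1. Let $c_1=rk$ and $c_2=sk+k-1$, where $s$ is an integer with $1\le s<r$. Then $\Delta c+k-1=(r-s)k$, and

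$$P^*_{c_1}=r,\qquad P^*_{c_2}=s,\qquad P^*_{\Delta c+k-1}=r-s.$$

Thus (a) and (b) both hold with equality. For $k\ge2$ we also have $P^*_{c_2}/P^*_{c_1}=s/r<c_2/c_1$, however large $r$ and $s$ are. An error factor in (c) is therefore necessary, in agreement with Lien's description of that part as an approximation.

### Comparison with the Density Arguments

A fair comparison should use the shortest form of the density argument, which is shorter than the version in [4]. It sets aside the same trivial cases and then runs as follows.

Step 1. Sort $A$ by decreasing density. Let $B$ be the longest prefix that fits in capacity $c_2$, so that $W(B)\ge d$.

Step 2. Let $\rho$ be the density of the first omitted item. Sum $p_i\ge\rho w_i$ over $B$ and $p_i\le\rho w_i$ over $A-B$, obtaining $P(B)/W(B)\ge P(A-B)/W(A-B)$.

Step 3. Deduce $P(B)/W(B)\ge P(A)/W(A)$ by the mediant inequality, and substitute $W(B)\ge d$ and $W(A)\le c_1$.

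This also yields the constant $k-1$, which comes from integrality and not from the method. The argument by linear relaxation uses the same order, and it also needs the optimality of the fractional greedy solution and the scaling inequality.

The proof of Theorem 1 shares with these arguments the observation that a closed knapsack is nearly full. It drops the sorting and both inequalities between ratios. In their place it uses the facts that a load repeats no item and that $c_1d=dc_1$. No item is compared with another, and once $A$ is chosen the profits play no part until they are added up. The saving over the shortest density argument lies in these ingredients more than in the number of lines.

## 3. TO COMPLETE A PARTLY FILLED KNAPSACK

Lien's second theorem [4, Theorem 2] concerns a knapsack in which a set $Q$ has been placed beforehand. It is proved there by repeating the earlier argument with a case distinction, but it can be deduced directly from Theorem 1. One more symbol is needed.

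$P^*_{c,Q}$  the largest profit of a set $A$ with $Q\subseteq A\subseteq I$ and $W(A)\le c$.

**Theorem 2:**
Let $c$ and $k$ be positive integers with $w_i\le k$ for all $i\in I$, and let $Q\subseteq I$ satisfy $W(Q)\le c$. Then

(a) $P^*_{c,Q}+P^*_{W(Q)+k-1}\ \ge\ P^*_c$,

(b) $P^*_{c,Q}\ \ge\ \left(1-\dfrac{W(Q)+k-1}{c}\right)P^*_c$, and

(c) $P^*_{c,Q}\ \ge\ (1-\epsilon)\,\dfrac{c-W(Q)}{c}\,P^*_c$, if $k\le\epsilon\,(c-W(Q))$.

**Proof:** Let $B\subseteq I$ be optimal for capacity $c-W(Q)$. The set $B\cup Q$ contains $Q$ and weighs at most $c$, so
$$P^*_{c,Q}\ge P(B\cup Q)\ge P(B)=P^*_{c-W(Q)}.$$
Now apply Theorem 1 with $c_1=c$ and $c_2=c-W(Q)$.

□

## 4. CONCLUDING REMARKS

For integer weights at most $k$, both of Lien's bounds can be read from one run of Next Fit on repeated copies of an optimal allocation. The first load gives the additive bound, and the first $c_1$ loads give the relative bound.

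Integrality is only a convenience. Suppose that the data are positive real numbers, that all weights are at most $k$, and that $W(A)>c_2$. Each load then weighs more than $c_2-k$, which gives (a) with $k$ in place of $k-1$. If $c_2>k$, the first $N$ loads contain $\lfloor N(c_2-k)/c_1\rfloor$ copies of $A$. Adding up profits, dividing by $N$ and letting $N$ tend to infinity gives (b), again with $k$ in place of $k-1$. If $c_2\le k$, that bound is trivial.

## REFERENCE

1. Baghel, Dinesh Kumar, Alex Ravsky, and Erel Segal-Halevi, "k-Times Bin Packing and its Application to Fair Electricity Distribution," *Proc. SAGT 2024*. Section numbers refer to the extended version, arXiv:2311.16742.

2. Dantzig, George B., "Discrete-Variable Extremum Problems," *Operations Research*, vol. 5, no. 2, 1957.

3. Johnson, David S., *Near-Optimal Bin Packing Algorithms*, Ph.D. thesis, Massachusetts Institute of Technology, 1973.

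4. Lien, Yao-Nan, "Some Properties of 0-1 Knapsack Problems," Technical Report OSU-CISRC-2/87-TR6, The Ohio State University, Feb. 1987.

5. Vaze, Rahul, "Online Knapsack Problem under Expected Capacity Constraint," arXiv:1711.10652, Nov. 2017.
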